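\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\P{{\mathbb P}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{The relative efficiency of sequential tests\\ of composite hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential sampling saves observations when the size of the effect is known in advance. How much of the saving remains when it is not? For a Brownian motion with two possible drifts, Doerks, Ekstr\"om and Wang showed that the relative efficiency $f(\alpha)$ of Wald's test at error probability $\alpha$ increases from $\frac14$ to $\frac2\pi$. We prove that, for $\alpha\le0.05$, the same function $f$ is the exact worst case for testing the sign of a drift with an arbitrary symmetric prior, and that only two-point priors attain it. Thus power 95\% always comes with a saving of at least 51\%. A saving of 36\% is guaranteed for $\alpha\le0.1$, and some restriction on $\alpha$ is necessary. We also treat arbitrary priors and any finite number of hypotheses in $\R^n$. There we find the worst-case efficiency to second order, and show that the guaranteed saving tends to 75\% if and only if $n=o(\ln\frac1\alpha)$.
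\end{abstract}

\section{Introduction}

The gain from sequential sampling is usually calculated for two simple hypotheses. In applications, however, the magnitude of the effect is seldom known. This matters, because the sequential probability ratio test (SPRT) can be slower than a fixed-sample test when the effect is smaller than the one it was designed for. One is thus led to ask what saving can be promised regardless of how the unknown effect is distributed.

We study this question for a Brownian motion whose drift is drawn from a prior $\mu$. The {\bf relative efficiency} $f_\mu(\alpha)$ is the smallest expected sample size of a sequential test with error probability $\alpha$, divided by the smallest fixed sample size giving that error probability. Errors and sample sizes are averaged over $\mu$.

For two simple hypotheses, the comparison goes back to Wald \cite{W}, and the limit $\frac14$ for small errors is classical, see \cite{A} and \cite{Be}. The closest work to ours is that of Doerks, Ekstr\"om and Wang \cite{DEW}. Their main theorem says that the efficiency $f(\alpha)$ in the symmetric two-point problem increases from $\frac14$ to $\frac2\pi$ on $(0,\frac12)$. For one-sided composite hypotheses, Berk \cite{B} made asymptotic comparisons, and Ekstr\"om and Vaicenavicius \cite{EV} characterized the Bayes test of the sign of the drift under a general prior. The slowness of the SPRT at intermediate drifts, and its repair by truncation, are treated in \cite{An} and \cite{KW}. Asymptotic results for several simple hypotheses can be found in \cite{DTV} and \cite{V}. We know of no earlier non-trivial bound on the relative efficiency that is uniform in the prior.

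Our main result (Theorem~\ref{main}) turns the function $f$ of \cite{DEW} into a sharp guarantee for composite hypotheses. If the sign of the drift is tested with power at least 95\%, then $f_\mu(\alpha)\le f(\alpha)$ for {\bf every} symmetric prior, with equality only for two-point priors. Neither an indifference zone nor a moment condition is needed. We also show that this inequality can fail when the power is 75\% or less. The exact point of transition is not determined here.

Our second result (Theorem~\ref{general}) removes {\bf all} structure from the prior and from the hypotheses. The worst efficiency over all testing problems in $\R^n$ is again monotone in $\alpha$ and again tends to $\frac14$. Its distance from $\frac14$ is of order $\sqrt{n/\ln(1/\alpha)}$, and we identify the constant.

Section~\ref{sec2} contains the set-up. Symmetric priors are treated in Section~\ref{sec3}, and the general case in Section~\ref{sec4}.

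\section{Testing composite hypotheses about a drift}\label{sec2}

Let $\theta$ be a random vector in $\R^n$, and let $H$, the label of the true hypothesis, take values in a finite set with at least two elements. Usually $H$ is a function of $\theta$, but we do not require this. The law $\mu$ of $(\theta,H)$ is the prior. We observe
\[X_t=\theta t+W_t,\]
where $W$ is an independent standard Brownian motion in $\R^n$. The filtration $(\mathcal F_t)$ is generated by $X$ and an independent randomization, and $\P_x$ denotes the law given $\theta=x$. A test consists of a finite stopping time $\tau$ and an $\mathcal F_\tau$-measurable label $d$. It has power $1-\alpha$, where $\alpha\in(0,\frac12)$, if $\P(d\ne H)\le\alpha$.

We call $\mu$ {\em symmetric} if $n=1$, $\theta$ and $-\theta$ have the same law, $\P(\theta=0)=0$ and $H=\sgn\theta$. With $\Phi$ and $\varphi$ the standard normal distribution function and density, we write
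\[u(s):=\Phi(-s)\qquad\&\qquad z:=-\Phi^{-1}(\alpha).\]
We use freely that the Mills ratio $u(s)/\varphi(s)$ is decreasing and, for $s>0$, lies between $\max\{\frac{s}{1+s^2},\frac1{1+s}\}$ and $\frac1s$.

\subsection{Fixed-sample tests}

The smallest error probability at a deterministic time $t$ is
\[R(t)=1-\int_{\R^n}\max_j\E\big[1_{\{H=j\}}\varphi_n(x-\sqrt t\,\theta)\big]\,dx,\]
where $\varphi_n$ is the standard normal density on $\R^n$. This function is continuous and non-increasing. We put $T_\alpha:=\inf\{t:R(t)\le\alpha\}$ and only consider priors with $0<T_\alpha<\infty$, so that $R(T_\alpha)=\alpha$. For a symmetric prior the best decision is $\sgn X_t$, so $R(t)=\E[u(|\theta|\sqrt t)]$ and the condition always holds.

By the Neyman--Pearson lemma, every $A\in\mathcal F_t$ satisfies
\begin{equation}\label{NP}
\Phi^{-1}(\P_{x'}(A))\ge\Phi^{-1}(\P_x(A))-|x-x'|\sqrt t .
\end{equation}

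\subsection{Sequential tests}

The relative efficiency is
\[f_\mu(\alpha):=\frac{\inf\{\E[\tau]:(\tau,d)\text{ has power }1-\alpha\}}{T_\alpha}\in[0,1].\]
For $n=1$, the SPRT with barrier $b>0$ stops at $\sigma_b:=\inf\{t:|X_t|\ge b\}$ and decides $\sgn X_{\sigma_b}$. Given $|\theta|=s$, its error probability and mean duration are
\[p_b(s)=\frac{1-\tanh(bs)}2\qquad\&\qquad m_b(s)=\frac{b\tanh(bs)}{s}.\]
If $\theta=\pm s$ with equal probabilities, then Wald's lower bound \cite{W} and the joint convexity of relative entropy show that every test of power $1-\alpha$ has
\begin{equation}\label{wald}
\E[\tau]\ge\frac{1-2\alpha}{2s^2}\ln\frac{1-\alpha}\alpha ,
\end{equation}
with equality for the SPRT with $p_b(s)=\alpha$. For such a two-point prior, $f_\mu$ is therefore the function
\[f(\alpha)=\frac{1-2\alpha}{2z^2}\ln\frac{1-\alpha}{\alpha}\]
studied in \cite{DEW}.

\subsection{Dependence on the scale}

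If $\theta$ is multiplied by $c>0$, Brownian scaling divides both sample sizes by $c^2$ and leaves $f_\mu$ unchanged. We may thus give $T_\alpha$ any convenient value.

\section{Relative efficiency for symmetric priors}\label{sec3}

We now state our main result.

\begin{theorem}\label{main}
Let $\mu$ be any symmetric prior.
\begin{itemize}
\item[(i)] If $\alpha\le\frac1{20}$, then $f_\mu(\alpha)\le f(\alpha)$, with equality if and only if $|\theta|$ is a.s.\ constant.
\item[(ii)] If $\alpha\le\frac1{10}$, then $f_\mu(\alpha)<\frac2\pi$.
\end{itemize}
Both bounds are met by an SPRT, either untruncated or truncated at time $\frac32T_\alpha$.
\end{theorem}

\begin{remark}
On $(0,\frac1{20}]$, the worst case over all symmetric priors is thus exactly $f$, so it is increasing with limit $\frac14$ at zero. The saving is at least 51\%, 58\% and 63\% at power $0.95$, $0.99$ and $0.999$, respectively.

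The saving can also exceed 75\%. Let $|\theta|=1$ with probability $4\alpha$ and $|\theta|=w$ otherwise. As $w\to\infty$, the efficiency of the SPRT with error $\alpha$ tends to $4\alpha f(\frac14)<3\alpha$.
\end{remark}

To prove the theorem, we bound the mean duration of a test, for each value of $|\theta|$, by an affine combination of its own error probability and that of the fixed-sample test. This is the classical dual approach to moment problems; the work lies in finding and proving the pointwise bounds.

Define
\[\ell(w):=\ln\frac{\Phi(w)}{\Phi(-w)},\qquad \beta(w):=\frac{\ell(w)}{2w},\qquad N(x):=\coth x-\frac1x .\]
The function $N$ increases from $0$ to $1$ on $(0,\infty)$. The hazard rate $h=\varphi/u$ satisfies $0<h'<1$ and $h''>0$ on $\R$, see \cite{Sa}. Since $\ell'(w)=h(w)+h(-w)$, we get
\begin{equation}\label{ell}
\ell'(w)>w\qquad\&\qquad 0<\ell''(w)<1
\end{equation}
for $w>0$. In particular, $\beta$ is strictly increasing and unbounded. If $a=u(w)$ and $b=\beta(w)$, then $p_b(w)=a$ and $m_b(w)=f(a)$. In this notation, let
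\begin{equation}\label{k}
k(a):=\frac{b^2-f(a)}{\frac12-a}=2b^2N(bw),
\end{equation}
which is decreasing in $a$. Finally, let $z_*:=-\Phi^{-1}(\frac1{20})$ and
\[c(a):=\frac{f(\frac1{20})-f(a)}{\frac1{20}-a},\qquad c(\tfrac1{20}):=f'(\tfrac1{20}).\]
We will use the values in Table~\ref{tab}, together with $\ell(z_*)=\ln19\approx2.9444$ and $\ell'(z_*)\approx2.1713$.

\begin{table}[!htbp]
\centering
\caption{Values at five error levels, rounded to the digits shown.}\label{tab}
\begin{tabular}{c|ccccc}
\hline\hline
$a$ & $w$ & $\beta(w)$ & $f(a)$ & $k(a)$ & $c(a)$\\
\hline
$a_1=0.05$ & 1.64485 & 0.8950 & 0.4897 & 0.692 & 1.184\\
$a_2=10^{-2}$ & 2.32635 & 0.9876 & 0.4160 & 1.142 & 1.842\\
$a_3=10^{-3}$ & 3.09023 & 1.1175 & 0.3609 & 1.779 & 2.629\\
$a_4=10^{-4}$ & 3.71902 & 1.2383 & 0.3329 & 2.401 & 3.143\\
$a_5=10^{-5}$ & 4.26489 & 1.3497 & 0.3165 & 3.011 & 3.466\\
\hline
\end{tabular}
\end{table}

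The first lemma is the key inequality.

\begin{lemma}\label{key}
Let $w\ge z_*$, $a=u(w)$ and $b=\beta(w)$. There is $\lambda\in\R$ such that
\[m_b(s)+\lambda\big(p_b(s)-u(s)\big)\le f(a)+k(a)\big(u(s)-a\big)\]
for all $s>0$.
\end{lemma}

\begin{proof}
Let $D(s)$ be the right-hand side minus the left-hand side. Put $y=bw$, $v=2y=\ell(w)$, $\kappa=\lambda+k(a)$ and
\[\rho(s):=\frac{2\Phi(s)-1}{\tanh(bs)}=\frac{\tanh(\ell(s)/2)}{\tanh(bs)}.\]
By \eqref{k},
\[D(s)=\tanh(bs)\Big(b^2\big(N(bs)-N(y)\big)+\frac\kappa2\big(1-\rho(s)\big)\Big),\]
so $D(0+)=D(w)=0$. Since $\ell$ is strictly convex on $[0,\infty)$ and $\ell(0)=0$, we have $w\rho'(w)=(w\ell'(w)-v)/\sinh v>0$. We choose $\lambda$ so that $\kappa=2b^3N'(y)/\rho'(w)>0$, which gives $D'(w)=0$.

We first claim that $D'(0+)>0$. As $\rho(0+)=\sqrt{2/\pi}/b$, this is equivalent to
\begin{equation}\label{start}
\frac{N(y)}{yN'(y)}\cdot\frac{w\ell'(w)-v}{\sinh v}<1-\frac{\sqrt{2/\pi}}b .
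\end{equation}
The right-hand side exceeds $0.108$, since $b\ge\beta(z_*)$. On the left,
\[\frac{N(y)}{yN'(y)}=\frac{\frac v2\sinh v-\cosh v+1}{\cosh v-1-v^2/2}
=1+\frac{\sum_{j\ge3}(j-2)v^{2j}/(2j)!}{\sum_{j\ge2}v^{2j}/(2j)!}\le1+\frac{v^2}{28},\]
because $2j(2j-1)-28(j-2)=2(2j-7)(j-4)\ge0$ for all integers $j$. Write $v=\ln19+t$ with $t\ge0$. The logarithmic derivative of $1+v^2/28$ is at most $1/\sqrt{28}<0.19$, so $1+v^2/28\le1.31e^{0.19t}$. By \eqref{ell}, $(w\ell'-\ell)'=w\ell''<\ell'$, and comparison with $w=z_*$ gives $w\ell'(w)-v\le0.63+t$. Moreover, $\sinh v\ge9.47e^t$. The left-hand side of \eqref{start} is therefore at most
\[\frac{1.31}{9.47}(0.63+t)e^{-0.81t}\le\frac{1.31}{9.47}\cdot\frac{e^{0.81\cdot0.63-1}}{0.81}<0.105,\]
which proves the claim.

Next we count the zeros of $D'$. Differentiation gives
\[g(x):=\cosh^2(x)\,D'(x/b)=b^3\,\frac{\sinh x\cosh x-x}{x^2}+\frac{\lambda b}2-\kappa\varphi(x/b)\cosh^2x\]
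and
\[g'(x)=\frac{N(x)\sinh 2x}{x^2}\big(b^3-\kappa Q(x)\big),\qquad
Q(x):=\varphi(x/b)\,\frac{x^2}{N(x)}\Big(1-\frac{x\coth x}{2b^2}\Big).\]
The last factor of $Q$ is concave and decreasing. The middle factor is log-concave. To see this, write $N=\sum_{j\ge1}N_j$ with $N_j(x)=2x/(x^2+\pi^2j^2)$. With $q=x^2/(\pi j)^2$,
\[\Big(\frac{xN_j'}{N_j}\Big)^2-\frac{x^2N_j''}{N_j}=\frac{1+4q-q^2}{(1+q)^2}<2 .\]
Averaging with weights $N_j/N$ and using Jensen's inequality, we get $(xN'/N)^2-x^2N''/N<2$, that is, $(\ln(x^2/N))''<0$.

Hence $Q$ is strictly log-concave on the interval where it is positive, and $Q(0+)=0$. It follows that $g$ has at most three strictly monotone branches, in the order increasing, decreasing, increasing. Since $g(0+)>0$, there is no zero on the first branch and at most one on each of the others. Now $D'$ vanishes at $w$ and, by Rolle's theorem, at some $s_1\in(0,w)$. So $D'$ is positive on $(0,s_1)$, negative on $(s_1,w)$ and positive on $(w,\infty)$. Together with $D(0+)=D(w)=0$, this gives $D\ge0$.
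\end{proof}

\begin{lemma}\label{slope}
The function $f$ is concave on $(0,\frac1{20}]$. Moreover, if $a=u(w)<\alpha\le\frac1{20}$ and $\beta(w)\le\max\{1.349,\,0.562z\}$, then
\[f(a)+k(a)(\alpha-a)<f(\alpha).\]
\end{lemma}

\begin{proof}
With $\ell=\ell(z)$ we have $f(\alpha)=\ell\tanh(\ell/2)/(2z^2)$, and so
\begin{equation}\label{fprime}
f'(\alpha)=\frac{2\Phi(z)-1}{2z^3\varphi(z)}\,J(z),\qquad J(z):=2\ell-z\ell'-\frac{z\ell\ell'}{\sinh\ell}.
\end{equation}
Let $z\ge z_*$. By \eqref{ell}, $2\ell-z\ell'$ is increasing, while the logarithmic derivative of $z\ell\ell'/\sinh\ell$ is
\[\frac1z+\frac{\ell''}{\ell'}-\ell'N(\ell)\le0.61+0.47-2.17\cdot0.66<0.\]
Thus $J$ is increasing, and $J(z_*)\approx1.2074>0$. The first factor in \eqref{fprime} equals $\sum_{j\ge0}z^{2j-2}/(2j+1)!!$, which is convex. Its logarithmic derivative at $z_*$ is $2\varphi(z_*)/0.9+z_*-3/z_*>0.04$, so it too is increasing for $z\ge z_*$. Hence $f'$ is decreasing in $\alpha$.

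It remains to show that $k(a)$ is smaller than the slope of the chord of $f$ over $[a,\alpha]$. By concavity, this slope is at least $\max\{c(a),f'(\alpha)\}$, and $c$ is non-increasing. If $\beta(w)\le1.349$, then $a\in[a_{i+1},a_i]$ for some $i\le4$, and Table~\ref{tab} gives
\[k(a)\le k(a_{i+1})<c(a_i)\le c(a).\]
Otherwise $1.349<\beta(w)\le0.562z$, so $z>2.4$ and $z^5\varphi(z)\le2.4^5\varphi(2.4)<1.784$. At $\alpha=0.01$ the increasing function $(\Phi(z)-\frac12)J(z)$ exceeds $1.149$. Therefore
\[k(a)<2\beta(w)^2\le0.632z^2<\frac{1.149}{z^3\varphi(z)}\le f'(\alpha).\qedhere\]
\end{proof}

If the prior has substantial mass near the origin, the SPRT with error $\alpha$ may have a high barrier and a very long mean duration. We then truncate it. For $r\ge4$, let
\[b_r:=\frac r4+\frac{\ln 4r}{2r}\le0.337r\qquad\&\qquad M(r):=\frac14+\frac{\ln12r}{2r^2}\le0.371.\]
Consider the test that stops at $\tau_r:=\sigma_{b_r}\wedge\frac32$ and decides $\sgn X_{\tau_r}$. Let $\bar p_r(s)$ and $\bar m_r(s)$ be its error probability and mean duration given $|\theta|=s$.

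\begin{lemma}\label{trunc}
For $r\ge4$ we have $\bar p_r\ge p_{b_r}$, and there is $\lambda>0$ such that
\[\bar m_r(s)+\lambda\big(\bar p_r(s)-u(s)\big)\le M(r)+\big(3-2M(r)\big)u(s)\]
for all $s>0$.
\end{lemma}

\begin{proof}
Write $b=b_r$, and let $\Lambda$ be the local time of $X$ at zero. For $\tau\in\{1,\tau_r,\sigma_b\}$, a change of measure, symmetry and Tanaka's formula give
\[1-2\P_s(X_\tau<0)=\E_0\big[\sinh(s|X_\tau|)e^{-s^2\tau/2}\big]=s\E_0\Big[\int_0^\tau e^{-s^2t/2}\,d\Lambda_t\Big].\]
This shows that $\bar p_r\ge p_b$. It also shows that
\[\frac{u(s)-\bar p_r(s)}{se^{-s^2/2}}=\frac12\E_0\Big[\int_0^\infty\big(1_{\{t<\tau_r\}}-1_{\{t<1\}}\big)e^{s^2(1-t)/2}\,d\Lambda_t\Big]\]
is non-increasing in $s$, since the integrand is.

Clearly $\bar m_r(s)\le\min\{\frac32,\frac bs\}$ and $\bar p_r(s)\le e^{-2bs}+u(s\sqrt{3/2})$. The Mills ratio bounds give
\[e^{-2br}=\frac{e^{-r^2/2}}{4r}\le\frac{17\sqrt{2\pi}}{64}u(r)\le0.666u(r),\qquad u(r\sqrt{3/2})\le e^{-r^2/4}u(r)\le0.019u(r).\]
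Hence $u(r)-\bar p_r(r)\ge0.31u(r)$. With $\lambda:=1/(1.24r^2u(r))$, the monotonicity above yields
\begin{equation}\label{gain}
\lambda\big(u(s)-\bar p_r(s)\big)\ge\frac{s}{4r^3}e^{(r^2-s^2)/2},\qquad 0<s\le r.
\end{equation}
Let $I(s)$ denote the left-hand side in the lemma. If $s\ge r$, then
\[I(s)\le\frac br+\lambda e^{-2br}\le\frac br+\frac{0.54}{r^2}\le M(r).\]
If $2\le s\le r$, then $s^2e^{s(r-s)/2}\ge r^2$, because this holds at both endpoints and the left-hand side is log-concave. Using $x\le\frac2ee^{x/2}$ with $x=r(r-s)$, we find
\[\frac bs-\frac br=\frac br\cdot\frac{r(r-s)}{rs}\le\frac{e^{r(r-s)/2}}{4rs}\le\frac s{4r^3}e^{(r^2-s^2)/2},\]
so $I(s)\le b/r\le M(r)$ by \eqref{gain}. If $s\le2$, the right-hand side of \eqref{gain} is at least $se^6/256\ge s$. Since $u(s)\ge\frac12-\frac25s$ and $0<3-2M(r)\le\frac52$, we get
\[I(s)\le\tfrac32-s\le M(r)+(3-2M(r))u(s).\qedhere\]
\end{proof}

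\noindent{\em Proof of Theorem~\ref{main}.}
Scale so that $T_\alpha=1$, that is, $\E[u(|\theta|)]=\alpha$. The function $b\mapsto\E[p_b(|\theta|)]$ decreases strictly and continuously from $\frac12$ to $0$. Let $b$ be the barrier at which it equals $\alpha$. To prove (i), put $b_*:=\max\{1.349,0.562z\}$ and consider three cases.

{\em Case 1: $b\le\beta(z)$.} We have $m_b=b^2\psi(1-2p_b)$, where
\[\psi(x):=\frac{x}{\artanh x}=\int_0^1(1+x)^t(1-x)^{1-t}\,dt\]
is even and strictly concave. By Jensen's inequality,
\begin{equation}\label{jensen}
\E[\sigma_b]\le b^2\psi(1-2\alpha),
\end{equation}
with strict inequality unless $|\theta|$ is constant. The right-hand side is at most $\beta(z)^2\psi(1-2\alpha)=f(\alpha)$.

{\em Case 2: $\beta(z)<b\le b_*$.} Here $b=\beta(w)$ with $a=u(w)<\alpha$. When the inequality of Lemma~\ref{key} is integrated against the law of $|\theta|$, the term containing $\lambda$ vanishes. Thus
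\begin{equation}\label{chord}
\E[\sigma_b]\le f(a)+k(a)(\alpha-a),
\end{equation}
which is smaller than $f(\alpha)$ by Lemma~\ref{slope}.

{\em Case 3: $b>b_*$.} Let $r_0:=\max\{4,5z/3\}$. Then $b_{r_0}\le0.337r_0<b$, so $\E[\bar p_{r_0}(|\theta|)]>\alpha$ by Lemma~\ref{trunc}. The error $\E[\bar p_r(|\theta|)]$ is continuous in $r$ and tends to $R(\frac32)<\alpha$ as $r\to\infty$. Hence it equals $\alpha$ for some $r>r_0$. For this $r$, Lemma~\ref{trunc} and the fact that $M$ is decreasing give
\begin{equation}\label{third}
\E[\tau_r]\le(1-2\alpha)M(r_0)+3\alpha .
\end{equation}
The affine function $0.371(1-2\alpha)+3\alpha$ is below $0.394$ at $\alpha=0.01$ and below $0.484$ at $\alpha=0.05$. By Table~\ref{tab} and concavity, it is smaller than $f$ on $[0.01,0.05]$.

For $\alpha<0.01$ we use $M(r_0)\le M(5z/3)$ and the fact that $z^2u(z)$ decreases for $z\ge\sqrt2$. Then \eqref{third} gives
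\[2z^2\big(\E[\tau_r]-\tfrac14\big)\le0.36\ln(20z)+5\alpha z^2\le0.36\ln z+1.35 .\]
On the other hand, $\alpha\le\varphi(z)/z$ gives
\[2z^2\big(f(\alpha)-\tfrac14\big)\ge\ln(z\sqrt{2\pi})+\ln(1-\alpha)-2\alpha\ln\tfrac1\alpha\ge\ln z+0.816 .\]
Since $0.64\ln z>0.54$, we again have $\E[\tau_r]<f(\alpha)$.

Thus $f_\mu(\alpha)<f(\alpha)$ unless $|\theta|$ is constant, in which case equality holds by \eqref{wald}. This proves (i).

For (ii), by (i) we may assume that $\frac1{20}<\alpha\le\frac1{10}$. If $b\le\beta(z_*)$, then \eqref{jensen} gives $\E[\sigma_b]\le\beta(z_*)^2\psi(0.8)<0.59$. If $\beta(z_*)<b\le1.349$, then \eqref{chord} holds with $a\in[a_{i+1},a_i]$ for some $i\le4$, so
\[\E[\sigma_b]\le f(a_i)+k(a_{i+1})/10<0.635.\]
If $b>1.349$, then \eqref{third} holds with $r_0=4$ and gives $\E[\tau_r]<0.6$. All three bounds are below $\frac2\pi$.
\qed

\medskip
The theorem does not extend to all $\alpha<\frac12$. The obstruction is the one familiar from the Kiefer--Weiss problem \cite{KW}: a test that is very accurate for large drifts cannot stop early when the drift is nearly zero.

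\begin{proposition}\label{fail}
For every $\alpha\in(0,\frac12)$, the supremum of $f_\mu(\alpha)$ over symmetric priors is at least $\frac14+\frac32\alpha$. This exceeds $f(\alpha)$ for $\alpha\ge\frac14$, and it exceeds $\frac2\pi$ for $\alpha\ge0.26$.
\end{proposition}

\begin{proof}
Let $w\to\infty$ and $\ep=e^{-w^2}$. Let $|\theta|=\ep$ with probability $q$ and $|\theta|=w$ otherwise, where $q$ is chosen so that $T_\alpha=1$. Then $q\to2\alpha$. It suffices to consider tests of power $1-\alpha$ with $\E[\tau]\le1$.

The relative entropy of $\P_\ep$ with respect to $\P_{-\ep}$ on $\mathcal F_\tau$ is $2\ep^2\E_\ep[\tau]=O(\ep^2)$. By Pinsker's inequality, the error given $|\theta|=\ep$ is at least $\frac12-O(\ep)$. Consequently, the errors under $\P_w$ and $\P_{-w}$ are at most $2u(w)+O(\ep)\le3u(w)$. By \eqref{wald}, the mean duration given $|\theta|=w$ is at least $\frac14-o(1)$. For fixed $t<1$ and $j=\pm1$, \eqref{NP} gives
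\[\P_{\pm\ep}(\tau\le t,\,d=j)\le\Phi\big(\Phi^{-1}(3u(w))+(w+\ep)\sqrt t\big)\to0.\]
Hence $\E[\tau]\ge2\alpha+\frac14(1-2\alpha)-o(1)$, uniformly over the tests. The last assertions follow from $f(0.26)<0.61$ and the fact that $f$ increases to $\frac2\pi<0.64$, see \cite[Theorem 3.1]{DEW}.
\end{proof}

\section{The general case}\label{sec4}

We now allow any prior, any finite number of hypotheses and any dimension. Define
\[F_n(\alpha):=\sup_\mu f_\mu(\alpha),\]
where the supremum is over all priors in dimension $n$ with $0<T_\alpha<\infty$. Let
\[\gamma_n:=\E|W_1|=\sqrt2\,\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}\in\big[\sqrt{n/2},\sqrt n\big].\]

\begin{theorem}\label{general}
The function $F_n(\alpha)$ is non-decreasing in $\alpha\in(0,\frac12)$ and in $n$. There is an absolute constant $C$ such that
\begin{equation}\label{expansion}
\Big|F_n(\alpha)-\frac14-\frac{\gamma_n}{2z}\Big|\le C\,\frac n{z^2}\ln\frac{z^2}n
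\end{equation}
whenever $z^2\ge2n$. In particular, if $\alpha\to0$ and $n=n(\alpha)$, then $F_n(\alpha)\to\frac14$ if and only if $n=o(\ln\frac1\alpha)$.
\end{theorem}

\begin{remark}
The bound does not depend on the number of hypotheses, and the prior may vary with $\alpha$. For $n=1$ it gives $F_1(\alpha)-\frac14\sim1/(z\sqrt{2\pi})$, whereas $f(\alpha)-\frac14$ is of order $z^{-2}\ln z$ by \cite[Proposition 3.6]{DEW}. So Theorem~\ref{main}(i) does not hold for arbitrary hypotheses. The extra term appears when several alternatives are equally close to the truth, an effect known for finitely many simple hypotheses from \cite{DTV}.
\end{remark}

By enlarging $C$, it is enough to prove \eqref{expansion} when $z^2/n$ exceeds a large absolute constant. We assume this in the three lemmas below, where all implied constants are absolute. For $y\ge z$, put $L_y:=n\ln(y^2/n)$ and $L:=L_z$. Then $L_y\ge\max\{n,2\ln y\}$, and $L_y/y^2\le L/z^2$ is as small as we wish.

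\begin{lemma}\label{tail}
Let $B$ be a standard Brownian motion in $\R^n$, and let $B^*:=\sup_{1/4\le v\le1}|B_v|/\sqrt v$. For $y\ge z$ and $0\le x\le2y$,
\[\P(B^*\ge x)\le e^{L_y-x^2/2}.\]
\end{lemma}

\begin{proof}
We use the normal mixture martingale of \cite{RS},
\[(1+cv)^{-n/2}\exp\frac{c|B_v|^2}{2(1+cv)},\qquad c=y^2/n.\]
On $\{B^*\ge x\}$ it reaches the level $(1+c)^{-n/2}e^{x^2/2-2x^2/c}$. Since $\frac n2\ln(1+c)+8n\le L_y$, the maximal inequality gives the result.
\end{proof}

The main difficulty in the upper bound is that nearly all of the error $\alpha$ may come from parameter values that no test can resolve in reasonable time. We therefore count only the error in excess of that at a later time $S$, and we condition on $X_S$. Conditioning on a terminal observation is also the basis of the tests in \cite{X}.

\begin{lemma}\label{upper}
Every prior satisfies $f_\mu(\alpha)\le\frac14+\frac{\gamma_n}{2z}+O(L/z^2)$.
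\end{lemma}

\begin{proof}
Put $a:=3\sqrt L$ and $S:=(z/(64a))^2$, and scale so that $T_\alpha=S/(S+1)$. As $1/T_\alpha=1+O(L/z^2)$, it suffices to find a test of power $1-\alpha$ whose mean duration satisfies the stated bound.

{\em Step 1: the excess error.} Let $\vartheta:=X_S/S$. By the standard time change of the Brownian bridge,
\[Y_v:=(1+v/S)X_{Sv/(S+v)}=\vartheta v+B_v,\qquad v\ge0,\]
where $B$ is a standard Brownian motion independent of $(\theta,H,\vartheta)$. Observing $Y$ up to $v$ takes real time at most $v$, and $v=1$ corresponds to $T_\alpha$.

Let $\pi_j(x):=\P(H=j\mid\vartheta=x)$, defined for all $x$ by Bayes' formula, and let $c_j(x):=\max_i\pi_i(x)-\pi_j(x)\in[0,1]$. Every $\mathcal F_S$-measurable decision satisfies
\begin{equation}\label{excess}
\P(d\ne H)=R(S)+\E[c_d(\vartheta)].
\end{equation}
Let $\delta(Y_1)$ be an optimal decision at time $T_\alpha$, and put $q_j(x):=\P(\delta(x+B_1)=j)$. Then
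\[\Delta:=\alpha-R(S)=\E\Big[\sum_jc_j(\vartheta)q_j(\vartheta)\Big].\]
Some $q_j$ is positive everywhere. If $\Delta=0$, then $c_j(\vartheta)=0$ a.s.\ for this $j$, so the constant decision $j$ has error $\alpha$, contradicting $T_\alpha>0$. Thus $0<\Delta\le\alpha$, and we may define
\[y:=-\Phi^{-1}(\Delta)\ge z,\qquad\zeta:=y-\frac{4L_y}y,\qquad b:=\frac y4+\frac{12L_y}y .\]

{\em Step 2: typical values of $\vartheta$.} Consider the closed sets
\[K_j:=\big\{x:\ q_j(x)\ge\Phi(\zeta),\text{ and }\pi_j(x')\ge\tfrac34\text{ whenever }|x'-x|\le8a\big\}\]
and their union $K$. We claim that
\begin{equation}\label{typical}
\P(\vartheta\notin K)\le3z^{-4}.
\end{equation}
Let $j(x)$ maximize $\pi_j(x)$, let $G:=\sqrt S(\vartheta-\theta)$, which is standard normal, and let $\eta:=8a\sqrt S=z/8$. The posterior law of $(\theta,H)$ at $x+\xi/\sqrt S$ is obtained from that at $x$ by tilting with $e^{-\xi\cdot G}$. For $|\xi|\le\eta$, Jensen's inequality applied to the normalizing constant gives
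\[1-\pi_{j(x)}(x+\xi/\sqrt S)\le U(x)V(x),\]
where $U(x):=\E[1_{\{H\ne j(x)\}}e^{\eta|G|}\mid\vartheta=x]$ and $V(x):=\E[e^{\eta|G|}\mid\vartheta=x]$. We have $\P(H\ne j(\vartheta))\le\alpha\le e^{-z^2/2}$ and $\E[e^{2\eta|G|}]\le e^{4\eta^2}\E[e^{|G|^2/4}]=2^{n/2}e^{z^2/16}$. The Markov and Cauchy--Schwarz inequalities now yield
\[\P\big(U(\vartheta)V(\vartheta)>\tfrac14\big)\le2\sqrt{\E[U(\vartheta)]\E[V(\vartheta)]}\le2\alpha^{1/4}\sqrt{\E[e^{2\eta|G|}]}\le z^{-4}.\]
If $U(x)V(x)\le\frac14$ but $x\notin K$, then $q_{j(x)}(x)<\Phi(\zeta)$ and $c_i(x)\ge\frac12$ for $i\ne j(x)$. Hence $\sum_ic_i(x)q_i(x)\ge\frac12u(\zeta)$. The probability that $\vartheta$ is such a point is at most
\[2u(y)/u(\zeta)\le2e^{-(y^2-\zeta^2)/2}\le2e^{-2L_y}\le2z^{-4},\]
and \eqref{typical} follows.

{\em Step 3: the test and its error.} Let $v_0:=b/\zeta$ and $v_1:=(b+a)/\zeta$. Then $\frac14\le v_0<v_1\le1$, $v_0=\frac14+O(L/z^2)$ and $v_1=\frac14+O(\sqrt L/z)$. Stop at the first $v\in[v_0,v_1]$ at which
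\[\dist(Y_v,vK_j)\le\zeta v-b\]
for some $j$, and decide the first such $j$. If this never happens, observe $X$ until time $S$ and decide $j(\vartheta)$, in which case $c_d(\vartheta)=0$.

Condition on $\vartheta=x$, and put $\rho_j:=\dist(x,K_j)$. By \eqref{NP}, $q_j(x)\ge u(\rho_j-\zeta)$. Only labels with $\rho_j>8a$ can have $c_j(x)>0$. An early decision for $j$ requires
\begin{equation}\label{cross}
|B_v|\ge b+(\rho_j-\zeta)v\quad\text{for some }v\in[v_0,v_1].
\end{equation}
If $8a<\rho_j\le\zeta$, then \eqref{cross} implies $B^*\ge\rho_j/4-a\ge a$. By Lemma~\ref{tail},
\begin{equation}\label{small}
\P(B^*\ge a)\le e^{-7L/2}\le z^{-4},
\end{equation}
which is at most $\frac14\le\frac12q_j(x)$.

To handle the other labels, note that for $0\le s\le y$ and $0<v\le1$,
\[(b+sv)^2/v\ge\max\{4bs,b^2\}\ge s^2+6L_y,\]
where we use $4bs$ if $s\ge y/8$ and $b^2$ otherwise. Lemma~\ref{tail} therefore gives
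\[\P\big(|B_v|\ge b+sv\text{ for some }v\in[v_0,v_1]\big)\le y^{-4}e^{-s^2/2}\le\tfrac12u(s).\]
So if $\zeta<\rho_j\le\zeta+y$, then \eqref{cross} again has probability at most $\frac12q_j(x)$. Taking $s=y$, the union of the events \eqref{cross} over all $j$ with $\rho_j>\zeta+y$ has probability at most $\Delta/2$. Altogether,
\[\E[c_d(\vartheta)]\le\frac12\E\Big[\sum_jc_j(\vartheta)q_j(\vartheta)\Big]+\frac\Delta2=\Delta,\]
and by \eqref{excess} the test has power $1-\alpha$.

{\em Step 4: the duration.} Let $\sigma:=v_1\wedge\inf\{v:|B_v|\le\zeta v-b\}$. If $\vartheta\in K$ and $|B_{v_1}|\le a$, the test stops by time $\sigma$. In every case it stops by time $S\le z^2$. Since $\zeta\sigma-b\le|B_\sigma|$ and $|B|$ is a submartingale, \eqref{typical} and \eqref{small} give
\[\E[\tau]\le\E[\sigma]+4Sz^{-4}\le v_0+\frac{\gamma_n\sqrt{v_1}}\zeta+\frac4{z^2}\le\frac14+\frac{\gamma_n}{2z}+O(L/z^2).\]
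In the last step we used $\gamma_n\le\sqrt L$ and $\zeta\ge z(1-4L/z^2)$.
\end{proof}

\begin{lemma}\label{lower}
There is a prior with two hypotheses such that $f_\mu(\alpha)\ge\frac14+\frac{\gamma_n}{2z}-O(L/z^2)$.
\end{lemma}

\begin{proof}
Let $\rho:=2\sqrt{z^2+4L}$, and let $U$ be uniform on the unit sphere. Let $(\theta,H)=(\rho U,1)$ with probability $z^{-2}$, and $(\theta,H)=(0,0)$ otherwise. Write $\mathbb Q$ for the law given $H=1$. By Lemma~\ref{tail}, the test that compares $|X_1|$ with $\rho/2$ has error at most $\P(|W_1|\ge\rho/2)\le e^{-L-z^2/2}\le\alpha$. Since $R(0)=z^{-2}>\alpha$, we have $0<T_\alpha\le1$.

Consider a test of power $1-\alpha$. As $\E[\tau]\ge(1-z^{-2})\E_0[\tau]$, it suffices to bound $\E_0[\tau]$ from below. We may assume that $\E_0[\tau]\le1$, so that $\E_0|X_\tau|\le\sqrt n$. The error constraint gives
\[\P_0(d=1)\le2\alpha\qquad\&\qquad\mathbb Q(d=0)\le\alpha z^2\le e^{L-z^2/2}.\]
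The density of $\mathbb Q$ with respect to $\P_0$ on $\mathcal F_t$ is $Z_t=e^{-\rho^2t/2}\chi(\rho|X_t|)$, where $\chi(r):=\E[e^{rU_1}]\ge1$. With $t_0:=(z^2-6L)/\rho^2=\frac14-O(L/z^2)$, it follows that
\[\P_0(\tau\le t_0)\le2\alpha+e^{\rho^2t_0/2}\,\mathbb Q(d=0)\le2z^{-4}.\]
By optional stopping and the Cauchy--Schwarz inequality,
\begin{equation}\label{norm}
\E_0|X_\tau|\ge\E_0\big[|X_{t_0}|1_{\{\tau>t_0\}}\big]\ge\gamma_n\sqrt{t_0}-\frac{\sqrt{2n}}{z^2}\ge\frac{\gamma_n}2-O(L/z).
\end{equation}

The unit sphere can be covered by $(1+2/\ep)^n$ balls of radius $\ep$ centred on it, so $\P(U_1\ge1-\ep)\ge(1+2/\ep)^{-n}$. Taking $\ep=n/r$ gives $\ln\chi(r)\ge r-n-n\ln(1+2r/n)$. By Jensen's inequality and $\E_0|X_\tau|\le\sqrt n$,
\[-\E_0[\ln Z_\tau]\le\frac{\rho^2}2\E_0[\tau]-\rho\E_0|X_\tau|+O(L).\]
On the other hand, the data processing inequality gives
\[-\E_0[\ln Z_\tau]\ge\P_0(d=0)\ln\frac1{\mathbb Q(d=0)}-\ln2\ge\frac{z^2}2-O(L).\]
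Combining these with \eqref{norm}, we get $\E_0[\tau]\ge z^2/\rho^2+\gamma_n/\rho-O(L/z^2)$. Since $\rho=2z(1+O(L/z^2))$, the lemma follows.
\end{proof}

\noindent{\em Proof of Theorem~\ref{general}.}
Lemmas~\ref{upper} and~\ref{lower} give \eqref{expansion}. Appending a zero coordinate to $\theta$ only adds independent randomization, so $F_n$ is non-decreasing in $n$.

Given a prior with $m\ge2$ labels, replace $H$, independently with probability $q<1$, by a uniformly chosen label. The error $p$ of every test then becomes $(1-q)p+q(1-1/m)$. The new prior therefore has efficiency $f_\mu(\alpha)$ at the level $(1-q)\alpha+q(1-1/m)$. This level can be any number in $[\alpha,\frac12)$, so $F_n$ is non-decreasing in $\alpha$.

Finally, let $\alpha\to0$, so that $z^2\sim2\ln\frac1\alpha$. If $n/z^2\to0$, then $F_n(\alpha)\to\frac14$ by \eqref{expansion}. Otherwise $n\ge cz^2$ along a subsequence, where $c>0$ may be taken as small as we wish. Monotonicity and \eqref{expansion} in dimension $\lfloor cz^2\rfloor$ then give
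\[\liminf F_n(\alpha)\ge\frac14+\frac{\sqrt c}3-Cc\ln\frac1c>\frac14\]
along that subsequence.
\qed

\end{document}
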